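\documentclass[10pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\C}{\mathscr C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\So}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\Large\bf Necessary conditions of second and higher order for quantum stochastic optimal control with arbitrary control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
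\maketitle

\noindent{\bf Abstract }
We prove integral-type necessary conditions of every order for the optimal control of systems driven by fermion Brownian motion. Drift and diffusion are both controlled, the control set is arbitrary, and finitely many equality and inequality constraints are allowed. Along chattering variations, the condition of order $s$ holds when the data have $2s$ state derivatives, subject to boundedness and Lipschitz assumptions. These derivatives may lose integrability, which admits smooth nonlinear operator functions as coefficients. For twice continuously differentiable data the result contains the second order condition of Wang and Wang. The new terms are traces of L\'evy type, defined in general by an ultrafilter limit. For algebraic coefficients they are ordinary limits, and we compute them with additional anticommuting Brownian motions.

\section{Introduction}

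Throughout, $(\Lambda(\mathscr H),\C,m)$ is the Clifford probability space over $\mathscr H=L^2(\R^+)$ \cite{BSW,PX}. The von Neumann algebra $\C$ acts on the anti-symmetric Fock space $\Lambda(\mathscr H)$. It is generated by the self-adjoint fermion fields $\Psi(f)$, $f$ real, which satisfy $\Psi(f)^2=\|f\|^2$. The vacuum state $m$ is a faithful normal trace, and $L^p(\C)$ has the norm $\|x\|_p=m(|x|^p)^{1/p}$. The fields with $f$ supported in $[0,t]$ generate $\C_t$, and $W(t)=\Psi(\one_{[0,t]})$ is the fermion Brownian motion. We regard all spaces as real and put $\langle x,z\rangle={\rm Re}\,m(x^*z)$. The subscript $\mathbb A$ marks spaces of adapted processes.

Fix $I=[t_0,T]$ and a nonempty subset $U$ of a separable Banach space $\mathcal H$. Let $\U$ consist of the $u\in L^2(I;\mathcal H)$ with values in $U$. We study the system
\begin{equation}\label{state}
\left\{\begin{aligned}
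&dx(t)=D(t,x(t),u(t))dt+F(t,x(t),u(t))dW(t)+dW(t)G(t,x(t),u(t)),\quad t\in I,\\
&x(t_0)=x_0,
\end{aligned}\right.
\end{equation}
together with the $\R^{q+1}$-valued functional
\[
\J(u)=(\J_0(u),\dots,\J_q(u))=\int_IL(t,x(t),u(t))dt+g(x(T)).
\]
\textbf{Problem (QOP).} Minimize $\J_0(u)$ over the $u\in\U$ such that
\[
\J_i(u)\le0\quad(1\le i\le q_0),\qquad \J_i(u)=0\quad(q_0<i\le q).
\]
A feasible control is \emph{locally optimal} if it solves this problem within some $L^2$-neighbourhood of itself. The case $q=0$ is the unconstrained problem.

For deterministic systems, high order maximum principles are classical \cite{K}. Lou \cite{Lou} obtained second order conditions in directions along which the maximum principle degenerates. Bonnans, Dupuis and Pfeiffer \cite{BDP} used partial relaxation to show that the multipliers in second order conditions can be required to satisfy the maximum principle. For classical stochastic systems with controlled diffusion, already the maximum principle needs a second order expansion \cite{Peng}. Second order conditions were proved by Tang \cite{T} for uncontrolled diffusion, by Bonnans and Silva \cite{BS} for convex control sets, and by Frankowska, Zhang and Zhang \cite{FZZ} along second order tangent directions. Evolution equations are treated in \cite{LZZ}. Zhang and Zhang \cite{ZZ} derived pointwise second order conditions for nonconvex control sets from a fourth order expansion along needle variations.

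For \eqref{state}, Wang and Wang studied the maximum principle and its adjoint equations in \cite{WW1,WW2}. The closest earlier result is their second order condition \cite[Theorem 3.2]{WW3}. It concerns $q=0$, a closed convex set $U$, coefficients that are twice Fr\'echet differentiable on $L^2(\C)$, and variations $\bar u+\e(u-\bar u)$. Under the assumptions of Section 2, we extend it in three ways.
\begin{enumerate}
\item We obtain conditions of \emph{every order}, for arbitrary $U$ and with constraints, without a constraint qualification (Theorem \ref{main}). Along chattering variations the condition of order $s$ has a closed form. It uses $2s$ derivatives in $x$, a number that cannot be lowered, and none in $u$.
\item We allow nonlinear \emph{operator functions}, such as $\sin(x+x^*)$, as coefficients. These are not even once Fr\'echet differentiable on $L^2(\C)$ (Example \ref{opfun}).
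\item With four derivatives in $x$ and two in $u$, our second order condition couples small variations with chattering ones (Theorem \ref{second}). It is strictly stronger than that of \cite{WW3}, even for convex $U$ and $q=0$ (Example \ref{sharp}).
\end{enumerate}
The higher order conditions are of integral type, and the multiplier may depend on the variation.

In classical stochastic control, chattering leads to an equation driven by a martingale measure \cite{EM}. Here the coefficients are general maps on an operator space, and the costs of chattering controls need not converge (Example \ref{haar}). We therefore expand the cost first and then average its Taylor polynomial over randomly switched controls. The averages involve traces of the kind that defines L\'evy's Laplacian \cite{Levy}. Concentration turns them into values of deterministic controls. The constraints are then handled by the classical combination of separation and Brouwer's theorem.

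Section 2 contains the assumptions, the variational equations and the traces. Section 3 proves the necessary conditions. Section 4 computes the traces and gives examples.

\section{Preliminaries}

Let $\Upsilon$ be the parity automorphism, $\Upsilon\Psi(f)=-\Psi(f)$. For adapted $\nu$ we have $\int dW\,\nu=\int\Upsilon\nu\,dW$, so the noise term of \eqref{state} is $\sigma\,dW$ with $\sigma:=F+\Upsilon G$. We write $\Phi=(D,\sigma,L)$. By the Burkholder--Gundy inequality of \cite{PX}, noncommutative martingale differences satisfy $\|\sum d_k\|_\beta^2\le C_\beta\sum\|d_k\|_\beta^2$ for $2\le\beta<\infty$. Hence
\begin{equation}\label{BG}
\Big\|\int_{t_0}^t\nu\,dW\Big\|_\beta^2\le C_\beta\int_{t_0}^t\|\nu(t')\|_\beta^2dt' .
\end{equation}

Fix an integer $r\ge2$ and an exponent $p\in[2,2r+2]$. Put
\[
X=L^p(\C_T),\qquad X_l=L^{\max\{2,p/l\}}(\C_T)\quad(1\le l\le r+1),
\]
so that $X=X_1\subset\dots\subset X_{r+1}=L^2(\C_T)$. For a $k$-linear map $A$ on $X$, let $|A|_*$ be the least constant such that
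\[
\|A(z_1,\dots,z_k)\|_{X_{l_1+\dots+l_k}}\le|A|_*\prod_i\|z_i\|_{X_{l_i}}
\quad\text{whenever } l_1+\dots+l_k\le r+1 .
\]
Such a map is extended by continuity to $X_{l_1}\times\dots\times X_{l_k}$. For $k=0$ put $|A|_*=\|A\|_p$. For components with values in $\R^{q+1}$, the Euclidean norm is used on the left. If $p=2$, then $|\cdot|_*$ is the usual operator norm.

\begin{description}
\item[(H1)] $x_0\in L^p(\C_{t_0})$. The map $\Phi:I\times X\times U\to X\times X\times\R^{q+1}$ is measurable in $t$, and $D(t,\cdot,u)$, $\sigma(t,\cdot,u)$ preserve $L^p(\C_t)$. As a map into $L^2(\C)\times L^2(\C)\times\R^{q+1}$, $\Phi$ has $r$ Fr\'echet derivatives in $x\in X$, continuous in $(x,u)$. Also $g\in C^r(X;\R^{q+1})$.
\item[(H2)] $|D_x|_*+|\sigma_x|_*\le C$ and $|\Phi(t,0,u)|_*\le C(1+\|u\|)$. For each $R$ there is $C_R$ such that, for $\|x\|_p\le R$,
\begin{align*}
|\partial_x^k\Phi(t,x,u)|_*+|\partial_x^kg(x)|_*&\le C_R,&&1\le k\le r,\\
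|\partial_x^k\Phi(t,x,u)-\partial_x^k\Phi(t,x,u')|_*&\le C_R\|u-u'\|,&&0\le k<r .
\end{align*}
\end{description}
These assumptions are in force from now on. Closed balls of $X_l$ are closed in $L^2(\C)$. Thus the integral remainder in Taylor's formula, defined in $L^2(\C)$, can be estimated in $X_l$. In particular $D$ and $\sigma$ are Lipschitz maps into $X$. By \eqref{BG}, Picard iteration and Gronwall's inequality, \eqref{state} has a unique solution in $C_{\mathbb A}(I;X)$, which is a Lipschitz function of $u\in\U$. So $\J$ is continuous on $\U$.

Fix a feasible control $\bar u$ with state $\bar x$. Inactive constraints play no role locally, so we discard them and assume $\J_i(\bar u)=0$ for $i\ge1$. Derivatives written without arguments are taken at $(t,\bar x(t),\bar u(t))$ or at $\bar x(T)$. Denote by $z=\So(\zeta,\nu)$ the solution of
\[
dz=(D_xz+\zeta)dt+(\sigma_xz+\nu)dW,\qquad z(t_0)=0 .
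\]
For $1\le l\le r+1$, \eqref{BG} and Gronwall's inequality give
\begin{equation}\label{lin}
\|\So(\zeta,\nu)\|_{C(I;X_l)}\le C\big(\|\zeta\|_{L^1(I;X_l)}+\|\nu\|_{L^2(I;X_l)}\big).
\end{equation}

\begin{defn}
A \emph{jet} is a family $\phi=(\phi^{(k)}(t))_{0\le k<r}$ of symmetric $k$-linear maps from $X$ to $X\times X\times\R^{q+1}$, adapted and strongly measurable in $t$, such that
\[
|\phi|^2:=\int_I\sum_{k<r}|\phi^{(k)}(t)|_*^2dt<\infty .
\]
The jet $\phi_u$ of $u\in\U$ is given by $\phi_u^{(k)}(t)=\partial_x^k\Phi(t,\bar x(t),u(t))-\partial_x^k\Phi(t,\bar x(t),\bar u(t))$.
\end{defn}
By (H2), $|\phi_u-\phi_{u'}|\le C\|u-u'\|_{L^2}$. Superscripts $D,\sigma,L$ denote the three components of a triple. The \emph{variational equations} of a jet $\phi$ are $z_l=\So(R_l^D,R_l^\sigma)$, $1\le l\le r$, where $R_1=\phi^{(0)}$ and, for $l\ge2$,
\begin{equation}\label{var}
R_l=\sum_{k=2}^l\frac1{k!}\sum_{i_1+\dots+i_k=l}\partial_x^k\Phi(z_{i_1},\dots,z_{i_k})
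+\sum_{k=1}^{l-1}\frac1{k!}\sum_{i_1+\dots+i_k=l-1}\phi^{(k)}(z_{i_1},\dots,z_{i_k}).
\end{equation}
The indices $i_1,\dots,i_k$ are positive. By \eqref{lin} and induction, $z_l$ is the diagonal value of a bounded $l$-linear map from jets to $C_{\mathbb A}(I;X_l)$. Hence there are unique bounded symmetric $l$-linear maps $M_l$ with
\begin{equation}\label{Ml}
\frac1{l!}M_l(\phi^l)=\sum_{k=1}^l\frac1{k!}\sum_{i_1+\dots+i_k=l}\partial_x^kg\big(z_{i_1}(T),\dots,z_{i_k}(T)\big)+\int_I(L_xz_l+R_l^L)dt .
\end{equation}
Here and below, a power of an argument means repetition. Put $\T(\phi)=\sum_{l=1}^rM_l(\phi^l)/l!$.

For $\lambda\in\R^{q+1}$, the Riesz theorem gives unique $y,Y\in L^2_{\mathbb A}(I;L^2(\C))$ such that
\[
\lambda\cdot\Big(g_xz(T)+\int_IL_xz\,dt\Big)=-\int_I\big(\langle y,\zeta\rangle+\langle Y,\nu\rangle\big)dt
\quad\text{for all } z=\So(\zeta,\nu).
\]
This is the transposition form of the first order adjoint equation of \cite{WW1,WW3} for the cost $\lambda\cdot\J$. Set
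\[
\HH[R]=\langle y,R^D\rangle+\langle Y,R^\sigma\rangle-\lambda\cdot R^L,\qquad \HH(t,x,u)=\HH[\Phi(t,x,u)],
\]
and $B(z,z')=\lambda\cdot g_{xx}(z(T),z'(T))-\int_I\HH_{xx}(z,z')dt$. Then
\begin{equation}\label{M12}
\lambda\cdot M_1(\phi)=-\int_I\HH[\phi^{(0)}]dt,\qquad
\lambda\cdot M_2(\phi,\phi)=B(z_1,z_1)-2\int_I\HH[\phi^{(1)}z_1]dt .
\end{equation}

Divide $I$ into $2^n$ equal intervals $I_k$, with indicators $\one_k$. Fix a free ultrafilter $\mathfrak u$ on $\mathbb N$. All results below hold for every choice of $\mathfrak u$.

\begin{defn}
For jets $\psi_1,\dots,\psi_i$ and tensors $\Gamma_\iota=\phi_\iota\otimes\phi'_\iota$ of jets, with $1\le i+2j\le r$, define the \emph{trace}
\begin{equation}\label{trace}
M[\psi_1,\dots,\psi_i,\Gamma_1,\dots,\Gamma_j]
=\lim_{n\to\mathfrak u}\sum_{k_1,\dots,k_j}M_{i+2j}\big(\psi_1,\dots,\psi_i,\one_{k_1}\phi_1,\one_{k_1}\phi_1',\dots,\one_{k_j}\phi_j,\one_{k_j}\phi_j'\big).
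\end{equation}
It is extended linearly to finite sums of tensors.
\end{defn}
We have $\sum_k|\one_k\phi||\one_k\phi'|\le|\phi||\phi'|$. So the sums are bounded, the limit exists, and
\begin{equation}\label{trbound}
\big|M[\psi_1,\dots,\psi_i,\Gamma_1,\dots,\Gamma_j]\big|\le C\prod|\psi_\iota|\prod|\Gamma_\iota|,
\end{equation}
where $|\Gamma|$ is the projective tensor norm. The same bound holds for each $n$.

\begin{lem}\label{Pi}
There is a bounded measurable family of symmetric bilinear forms $\Pi(t)$ on $X$, linear in $\lambda$, such that for every jet $\phi$
\[
\lambda\cdot M[\phi\otimes\phi]=-\int_I\Pi(t)(\nu(t),\nu(t))dt,\qquad \nu=(\phi^{(0)})^\sigma .
\]
\end{lem}
\begin{proof}
Apply \eqref{M12} to $\one_k\phi$. The last integral is at most
$C\|\one_k(1+\|y\|_2+\|Y\|_2)\|_{L^2}|\one_k\phi|^2$.
By \eqref{lin}, the drift of $\one_k\phi$ contributes at most $C2^{-n/2}|\one_k\phi|$ to $z_1$. After summation over $k$, both contributions tend to zero. Thus $\lambda\cdot M[\phi\otimes\phi]=\mathfrak b(\nu,\nu)$, where
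\[
\mathfrak b(\nu,\nu')=\lim_{n\to\mathfrak u}\sum_kB\big(\So(0,\one_k\nu),\So(0,\one_k\nu')\big).
\]
Dyadic averages of integrable functions converge in $L^1$, so
\[
|\mathfrak b(\nu,\nu')|\le C\lim_n\sum_k\|\one_k\nu\|_{L^2(I;X)}\|\one_k\nu'\|_{L^2(I;X)}=C\int_I\|\nu\|_p\|\nu'\|_pdt .
\]
Extend $\mathfrak b$ to $L^2(I;X)$ by first replacing $\nu(t)$ and $\nu'(t)$ with their conditional expectations onto $\C_t$. The bound persists. Hence, for $z,z'\in X$, the measure $A\mapsto-\mathfrak b(\one_Az,z')$ has a density bounded by $C\|z\|_p\|z'\|_p$. Taking $z,z'$ in a countable dense rational subspace and extending by continuity defines $\Pi(t)$ for a.e.\ $t$. Since $\mathfrak b$ vanishes on pairs with disjoint supports, the formula holds for simple functions, and then by density.
\end{proof}

Let $\delta\sigma(t,v)=\sigma(t,\bar x(t),v)-\sigma(t,\bar x(t),\bar u(t))$, and define $\delta D$, $\delta\HH$, $\delta\HH_x$ likewise. Put
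\[
\mathbb K(t,v)=\delta\HH(t,v)+\tfrac12\Pi(t)\big(\delta\sigma(t,v),\delta\sigma(t,v)\big).
\]
For $v\in\U$, the vector $K(v):=M[\phi_v]+\frac12M[\phi_v\otimes\phi_v]$ then satisfies
\begin{equation}\label{K}
\lambda\cdot K(v)=-\int_I\mathbb K(t,v(t))dt\qquad\text{for every }\lambda .
\end{equation}

\begin{defn}
A \emph{Pontryagin multiplier} is a vector $\lambda\ne0$ with $\lambda_0,\dots,\lambda_{q_0}\ge0$ such that, for a.e.\ $t$, $\mathbb K(t,v)\le0$ for all $v\in U$.
\end{defn}

\section{Main result}

We begin with an expansion of the cost that is uniform over all nearby controls.

\begin{lem}\label{taylor}
For $u\in\U$ and $\eta:=\|u-\bar u\|_{L^2}\to0$,
\[
\J(u)-\J(\bar u)=\T(\phi_u)+o(\eta^r).
\]
\end{lem}
\begin{proof}
Let $\delta=x-\bar x$, let $z_l$ be the variations of $\phi_u$, and put $\rho_l=\delta-z_1-\dots-z_l$. We know that $\|z_l\|_{C(I;X_l)}\le C\eta^l$. We show by induction that
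\begin{equation}\label{rho}
\|\rho_l\|_{C(I;X_{l+1})}=O(\eta^{l+1})\quad(0\le l<r),\qquad \|\rho_r\|_{C(I;X_{r+1})}=o(\eta^r).
\end{equation}
The case $l=0$ is the Lipschitz dependence of the state on the control.

Let $1\le l\le r$. Expand $\Phi(t,\cdot,\bar u)$ to order $l$, and $\Phi(t,\cdot,u)-\Phi(t,\cdot,\bar u)$ to order $l-1$. This gives
\begin{equation}\label{exp}
\Phi(t,x,u)-\Phi(t,\bar x,\bar u)=\sum_{k=1}^l\frac1{k!}\partial_x^k\Phi(\delta^k)+\sum_{k=0}^{l-1}\frac1{k!}\phi_u^{(k)}(\delta^k)+e_l(t).
\end{equation}
If $l<r$, then (H2) bounds $e_l(t)$ in $X_{l+1}$ by $C\eta^{l+1}+C\eta^l\|u(t)-\bar u(t)\|$. If $l=r$, its norm in $X_{r+1}$ is at most
\[
C\eta^r\sup_{\theta\in[0,1],\ v\in\{u(t),\bar u(t)\}}\big\|\partial_x^r\Phi(t,\bar x+\theta\delta,v)-\partial_x^r\Phi(t,\bar x,\bar u)\big\|,
\]
with the operator norm of (H1). This supremum is bounded and tends to zero in measure as $\eta\to0$. So $e_r=o(\eta^r)$ in $L^2(I;X_{r+1})$.

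Let $A$ be $k$-linear and $d\ge k\ge1$. Expanding one argument at a time, we get
\[
A(\delta^k)-\sum_{i_1+\dots+i_k\le d}A(z_{i_1},\dots,z_{i_k})=\sum_{j=1}^k\sum A(z_{i_1},\dots,z_{i_{j-1}},\rho_i,\delta^{k-j}),
\]
where the inner sum runs over positive indices with $i_1+\dots+i_{j-1}+i+k-j=d$. Use this with $A=\partial_x^k\Phi$, $k\ge2$, $d=l$, and with $A=\phi_u^{(k)}$, $k\ge1$, $d=l-1$. In both cases $i\le l-1$. By the induction hypothesis, the right side is at most $C|A|_*\eta^{d+1}$ in $X_{d+1}$.

Comparing \eqref{exp} with \eqref{var}, we obtain
\[
\Phi(t,x,u)-\Phi(t,\bar x,\bar u)=\Phi_x\delta+R_1+\dots+R_l+e_l+O(\eta^{l+1})\quad\text{in }L^2(I;X_{l+1}).
\]
Thus $\rho_l$ is the image under $\So$ of the last two terms, and \eqref{lin} yields \eqref{rho}. Finally, take $l=r$, integrate the $L$-component, and expand $g(x(T))$ in the same way. Since $g_x\rho_r(T)+\int_IL_x\rho_rdt=o(\eta^r)$, the lemma follows from \eqref{Ml}.
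\end{proof}

A \emph{mixed control} is a finite family $\mu=(a_j,v_j)$ of controls $v_j\in\U$ and measurable weights $a_j:I\to[0,1]$ with $\sum_ja_j=1$. Its size, mean and covariance are
\[
\|\mu\|^2=\int_I\sum_ja_j\|v_j-\bar u\|^2dt,\qquad
\psi_\mu=\sum_ja_j\phi_{v_j},\qquad
\Gamma_\mu=\sum_j(\sqrt{a_j}\,\phi_{v_j})^{\otimes2}-\psi_\mu^{\otimes2}.
\]
By (H2) and Jensen's inequality, $|\psi_\mu|\le C\|\mu\|$ and $|\Gamma_\mu|\le C\|\mu\|^2$. Define
\begin{equation}\label{E}
\E(\mu)=\sum_{1\le i+2j\le r}\frac1{2^j\,i!\,j!}\,M[\psi_\mu^i,\Gamma_\mu^j].
\end{equation}
Let $a_j^n$ be the step function equal on each $I_k$ to the mean of $a_j$ there. Independently for each $k$, draw an index $j$ with probability $a_j^n|_{I_k}$ and put $u^n=v_j$ on $I_k$. Every outcome $u^n$ belongs to $\U$.

\begin{lem}\label{average}
Along $\mathfrak u$, we have $\|u^n-\bar u\|_{L^2}\to\|\mu\|$ and $\T(\phi_{u^n})\to\E(\mu)$ in probability.
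\end{lem}
\begin{proof}
The variable $\|u^n-\bar u\|_{L^2}^2$ is a sum of independent, nonnegative, uniformly small terms, and its mean tends to $\|\mu\|^2$. This gives the first claim.

Write $\phi_{u^n}=\psi_n+\sum_k\xi_k$, where $\psi_n=\sum_ja_j^n\phi_{v_j}$. The $\xi_k$ are independent and centred, $\xi_k$ is supported in $I_k$, and
\[
\mathbb E\,\xi_k^{\otimes2}=\sum_j\big(\one_k\sqrt{a_j^n}\,\phi_{v_j}\big)^{\otimes2}-(\one_k\psi_n)^{\otimes2}.
\]
Let $\omega_k^2=\sum_j|\one_k\phi_{v_j}|^2$. Then $|\xi_k|\le2\omega_k$, the sum $\sum_k\omega_k^2$ does not depend on $n$, and $\omega:=\max_k\omega_k\to0$.

Expand $\mathbb E\,M_l(\phi_{u^n}^l)$ multilinearly. A term vanishes if some index $k$ occurs in it exactly once. The other terms in which some index occurs at least three times add up to $O(\omega)$. In the remaining terms, $i$ places hold $\psi_n$ and the other $2j=l-i$ places are divided into pairs with distinct indices. There are $l!/(2^ji!j!)$ such arrangements. By independence, each pair is replaced by $\mathbb E\,\xi_k^{\otimes2}$. Allowing different pairs to share an index then changes the sum by $O(\omega^2)$. By dominated convergence, $\psi_n\to\psi_\mu$ and $\sqrt{a_j^n}\,\phi_{v_j}\to\sqrt{a_j}\,\phi_{v_j}$. As \eqref{trbound} holds uniformly in $n$, we conclude that $\lim_{\mathfrak u}\mathbb E\,\T(\phi_{u^n})=\E(\mu)$.

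It remains to bound the variance of each component $Z$ of $\T(\phi_{u^n})$. We use the Efron--Stein inequality \cite{S}: ${\rm Var}\,Z\le\frac12\sum_k\mathbb E(Z_k-Z)^2$, where $Z_k$ results from redrawing the $k$th variable independently. Redrawing adds to $\phi_{u^n}$ a jet $d_k$ supported in $I_k$, with $|d_k|\le4\omega_k$. All jets involved lie in a fixed ball. Hence
\[
|Z_k-Z|\le|\ell(d_k)|+C\omega_k^2\le C\omega,
\]
where $\ell$ is the derivative of the chosen component of $\T$ at $\phi_{u^n}$. For suitable signs, $\sum_k|\ell(d_k)|=\ell(\sum_k\pm d_k)\le C$, because $|\sum_k\pm d_k|^2=\sum_k|d_k|^2$. Therefore $\sum_k|Z_k-Z|\le C$, and ${\rm Var}\,Z\le C\omega\to0$.
\end{proof}

Let $\Z=\{c\in\R^{q+1}: c^i\le0\text{ for }0\le i\le q_0,\ c^i=0\text{ for }i>q_0\}$. We can now state the main theorem.

\begin{thm}\label{main}
Assume {\rm(H1)--(H2)}, let $\bar u$ be locally optimal for Problem {\rm(QOP)}, and let $s\ge1$ be an integer.

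{\rm(i)} Let $\mu_\e$ be mixed controls such that, as $\e\downarrow0$,
\begin{equation}\label{hyp}
\|\mu_\e\|^r=O(\e^s),\qquad \E(\mu_\e)=\e c_1+\dots+\e^sc_s+o(\e^s).
\end{equation}
If $c_1,\dots,c_{s-1}\in\Z$, then $\lambda\cdot c_s\ge0$ for some Pontryagin multiplier $\lambda$.

{\rm(ii)} Let $r\ge2s$. Take $v_1,\dots,v_N\in\U$ and bounded measurable $a_1,\dots,a_N\ge0$. Put $\psi=\sum_ja_j\phi_{v_j}$, $\Gamma=\sum_j(\sqrt{a_j}\,\phi_{v_j})^{\otimes2}$ and
\begin{equation}\label{cl}
c_l=\sum_{i+j+2k=l}\frac{(-1)^k}{2^{j+k}\,i!\,j!\,k!}\,M\big[\psi^i,\Gamma^j,(\psi\otimes\psi)^k\big],\qquad 1\le l\le s .
\end{equation}
If $c_1,\dots,c_{s-1}\in\Z$, then $\lambda\cdot c_s\ge0$ for some Pontryagin multiplier $\lambda$.
\end{thm}

\begin{proof}
Steps 1--4 prove (i), and Step 5 proves (ii).

\textbf{Step 1.} Let $\mathcal K$ be the convex cone generated by $\{K(v):v\in\U\}$, and consider the convex set $\mathcal R=c_s+\mathcal K-\Z$. Suppose that $0$ is not an interior point of $\mathcal R$. Then some $\lambda\ne0$ is nonnegative on $\mathcal R$. Since $\mathcal K$ and $\Z$ are cones,
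\[
\lambda\cdot c_s\ge0,\qquad\lambda_0,\dots,\lambda_{q_0}\ge0,\qquad\lambda\cdot K(v)\ge0\quad(v\in\U).
\]
In \eqref{K}, take $v$ equal to a constant $v_0\in U$ on an arbitrary measurable set and to $\bar u$ elsewhere. This gives $\mathbb K(t,v_0)\le0$ a.e. As $U$ is separable and $\mathbb K(t,\cdot)$ is continuous, $\lambda$ is a Pontryagin multiplier, as required. It remains to rule out that $0$ is interior to $\mathcal R$. Assume that it is.

\textbf{Step 2.} Put $\mathbf e=(1,\dots,1)\in\R^{q_0+1}$. For small $\varrho>0$, the closed ball $\mathbb B\subset\R^{q-q_0}$ of radius $\varrho$ about $0$ lies in a simplex $\Sigma$ with $\{-\varrho\mathbf e\}\times\Sigma\subset\mathcal R$. (If $q=q_0$, both sets are a point.) Represent the vertices as elements of $\mathcal R$ and interpolate by barycentric coordinates. We get $w_1,\dots,w_{N'}\in\U$, a number $b>0$ and continuous functions $b_j:\mathbb B\to[0,1]$ such that
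\begin{equation}\label{simplex}
c_s+b\sum_jb_j(\theta)K(w_j)\in(-\varrho\mathbf e,\theta)+\Z,\qquad\theta\in\mathbb B .
\end{equation}

For $\gamma\in[0,1]$, let $S_n(\gamma)$ be the union of the initial subintervals of the $I_k$ of relative length $\gamma$. For $f\in L^1(I)$, we have $\int_{S_n(\gamma)}f\to\gamma\int_If$ uniformly in $\gamma$. Indeed, equality holds for dyadic step functions when $n$ is large, and these are dense. Let $w_j^\theta$ equal $w_j$ on $S_{n_0}(b_j(\theta))$ and $\bar u$ elsewhere. By \eqref{K}, we can fix $n_0$ so that
\begin{equation}\label{coarse}
b\sum_j\big|K(w_j^\theta)-b_j(\theta)K(w_j)\big|\le\varrho/4,\qquad\theta\in\mathbb B .
\end{equation}
The maps $\theta\mapsto w_j^\theta\in\U$ are continuous.

\textbf{Step 3.} Put $\tau=\e^s$. Define $\mu_\e^\theta$ by multiplying the weights of $\mu_\e$ by $1-N'b\tau$ and adjoining each $w_j^\theta$ with the constant weight $b\tau$. Since $\|\mu_\e\|\to0$, we have, uniformly in $\theta$,
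\[
\psi_{\mu_\e^\theta}=\psi_{\mu_\e}+b\tau\sum_j\phi_{w_j^\theta}+o(\tau),\qquad
\Gamma_{\mu_\e^\theta}=\Gamma_{\mu_\e}+b\tau\sum_j\phi_{w_j^\theta}^{\otimes2}+o(\tau).
\]
By \eqref{trbound}, each term of \eqref{E} with $i+j\ge2$ changes by $o(\tau)$, because all its arguments tend to zero. Hence
\begin{equation}\label{add}
\E(\mu_\e^\theta)=\E(\mu_\e)+b\tau\sum_jK(w_j^\theta)+o(\tau).
\end{equation}
Moreover $\|\mu_\e^\theta\|^2\le\|\mu_\e\|^2+C\tau$. As $r\ge2$, it follows that $\|\mu_\e^\theta\|^r=O(\tau)$.

\textbf{Step 4.} Fix $\e$. The weights of $\mu_\e^\theta$ do not depend on $\theta$, so the same draws define the random controls $u^{n,\theta}$ for all $\theta$. For every $n$ and every outcome,
\[
\|u^{n,\theta}-u^{n,\theta'}\|_{L^2}^2\le\sum_j\|w_j^\theta-w_j^{\theta'}\|_{L^2}^2 .
\]
Thus $\|u^{n,\theta}-\bar u\|_{L^2}$ and $\T(\phi_{u^{n,\theta}})$ have a common modulus of continuity in $\theta$, which their limits inherit. Apply Lemma \ref{average} on a sufficiently fine finite net of $\mathbb B$. We find one $n$ and one outcome, denoted by $u_\e^\theta$, such that
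\[
\|u_\e^\theta-\bar u\|_{L^2}\le\|\mu_\e^\theta\|+\tau,\qquad|\T(\phi_{u_\e^\theta})-\E(\mu_\e^\theta)|\le\tau^2\qquad\text{for all }\theta\in\mathbb B .
\]
By Lemma \ref{taylor}, $\J(u_\e^\theta)-\J(\bar u)=\E(\mu_\e^\theta)+o(\tau)$ uniformly in $\theta$. Now use \eqref{hyp}, \eqref{simplex}--\eqref{add} and $c_1,\dots,c_{s-1}\in\Z$. For small $\e$ they give
\begin{equation}\label{last}
\tau^{-1}\big(\J(u_\e^\theta)-\J(\bar u)\big)\in(-\varrho\mathbf e,\theta)+\Delta_\e(\theta)+\Z,\qquad|\Delta_\e(\theta)|\le\varrho/2 .
\end{equation}
So the continuous map $\theta\mapsto\theta-\tau^{-1}(\J_i(u_\e^\theta))_{i>q_0}$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $\theta$, and then $u_\e^\theta$ satisfies the equality constraints. By \eqref{last}, $\J_i(u_\e^\theta)\le\J_i(\bar u)-\tau\varrho/2$ for $0\le i\le q_0$. Since $u_\e^\theta\to\bar u$ in $L^2$, this contradicts local optimality.

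\textbf{Step 5.} For (ii), let $\mu_\e$ give weight $\e a_j$ to $v_j$ and the remaining weight to $\bar u$. Then
\[
\|\mu_\e\|^2=O(\e),\qquad\psi_{\mu_\e}=\e\psi,\qquad\Gamma_{\mu_\e}=\e\Gamma-\e^2\psi\otimes\psi .
\]
Insert these in \eqref{E} and use the binomial formula. If $i+j+2k=l\le s$, then $i+2(j+k)\le2s\le r$, so the coefficient of $\e^l$ is \eqref{cl}. Thus \eqref{hyp} holds and (i) applies.
\end{proof}

We next write out the case $s=2$ for a small variation combined with a chattering one. This needs derivatives in $u$.
\begin{description}
\item[(H3)] The map $u\mapsto\Phi(t,\bar x(t),u)$ is defined and of class $C^2$ on a convex set containing $U$, is measurable in $t$, and has uniformly bounded first and second derivatives. For $1\le k<r$, the map $u\mapsto\partial_x^k\Phi(t,\bar x(t),u)$ is differentiable at $\bar u(t)$ in the norm $|\cdot|_*$.
\end{description}
Let $h,w\in L^4(I;\mathcal H)$ be such that some $u_\e\in\U$ satisfy
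\begin{equation}\label{tangent}
\|u_\e-\bar u-\e h-\tfrac12\e^2w\|_{L^4}=o(\e^2).
\end{equation}
Let $N\ge0$, and let $a_j,v_j,\Gamma$ be as in Theorem \ref{main}(ii). Put $a=\sum_ja_j$, $\chi^{(k)}=(\partial_u\partial_x^k\Phi)h$, and now
\[
\psi=\chi+\sum_ja_j\phi_{v_j},\qquad\nu=\sigma_uh+\sum_ja_j\delta\sigma(t,v_j),\qquad
x_1=\So\Big(D_uh+\sum_ja_j\delta D(t,v_j),\ \nu\Big).
\]
We call these data \emph{critical} if $M[\psi]+\frac12M[\Gamma]\in\Z$. For $q=0$ and $\lambda=1$, this holds in particular when
$\int_I\{\HH_uh+\sum_ja_j\mathbb K(t,v_j)\}dt=0$.

\begin{thm}\label{second}
Assume {\rm(H1)--(H3)}, with $r\ge2$ if $N=0$ and $r\ge4$ if $N\ge1$. If $\bar u$ is locally optimal, then for all critical data there is a Pontryagin multiplier $\lambda$ such that
\begin{equation}\label{soc}
\begin{aligned}
\int_I\Big\{&\HH_u(w-2ah)+\HH_{uu}(h,h)+2\HH_{xu}(x_1,h)+\HH_{xx}(x_1,x_1)\\
&+2\sum_ja_j\,\delta\HH_x(t,v_j)x_1+\Pi(\sigma_uh,\sigma_uh)-\Pi(\nu,\nu)\Big\}dt\\
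&-\lambda\cdot\Big\{g_{xx}(x_1(T),x_1(T))+M[\psi,\Gamma]+\tfrac14M[\Gamma,\Gamma]\Big\}\le0 .
\end{aligned}
\end{equation}
The terms containing $\Gamma$ are absent if $N=0$.
\end{thm}
\begin{proof}
Let $\mu_\e$ give weight $\e a_j$ to $v_j$ and $1-\e a$ to $u_\e$. Then $\|\mu_\e\|$ is $O(\e)$ if $N=0$ and $O(\e^{1/2})$ in general, so $\|\mu_\e\|^r=O(\e^2)$. The quotients $(u_\e-\bar u)/\e$ converge to $h$ in $L^4$. By (H2), (H3), \eqref{tangent} and dominated convergence along subsequences, $|\phi_{u_\e}-\e\chi|=o(\e)$ and
\[
\phi_{u_\e}^{(0)}=\e\Phi_uh+\tfrac12\e^2\chi'+o(\e^2)\ \text{ in }L^2,\qquad\chi':=\Phi_uw+\Phi_{uu}(h,h).
\]
It follows that
\[
\psi_{\mu_\e}=(1-\e a)\phi_{u_\e}+\e\sum_ja_j\phi_{v_j}=\e\psi+o(\e),\qquad
\Gamma_{\mu_\e}=\e\Gamma+\e^2(\chi^{\otimes2}-\psi^{\otimes2})+o(\e^2).
\]
The map $M_1$ depends only on the part of order zero of a jet. Hence \eqref{trbound} and \eqref{E} give \eqref{hyp} with $s=2$, $c_1=M[\psi]+\frac12M[\Gamma]$ and
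\[
2c_2=M_1(\chi'-2a\chi)+M_2(\psi,\psi)+M[\chi^{\otimes2}-\psi^{\otimes2}]+M[\psi,\Gamma]+\tfrac14M[\Gamma,\Gamma].
\]
By \eqref{M12} and Lemma \ref{Pi}, the left side of \eqref{soc} equals $-2\lambda\cdot c_2$. Apply Theorem \ref{main}(i).
\end{proof}

\begin{rem}
The hypotheses of \cite[Theorem 3.2]{WW3}, including the continuity of the second derivatives of $L$ and $g$ used in its proof, imply (H1)--(H3) with $p=r=2$. Take $q=0$, $N=0$, $w=0$ and $h=u-\bar u$. If $\int_I\HH_uh\,dt=0$, then \eqref{soc} reads
\[
\int_I\big\{\HH_{uu}(h,h)+2\HH_{xu}(x_1,h)+\HH_{xx}(x_1,x_1)\big\}dt-g_{xx}(x_1(T),x_1(T))\le0 .
\]
Substituting the identity that defines the relaxed transposition solution for the last two terms gives the inequality derived in \cite{WW3}.
\end{rem}

\begin{rem}
For $q=0$, the functional $\E$ determines the growth of order $r$ exactly:
\[
\liminf_{0<\|u-\bar u\|_{L^2}\to0}\frac{\J(u)-\J(\bar u)}{\|u-\bar u\|_{L^2}^r}=\liminf_{0<\|\mu\|\to0}\frac{\E(\mu)}{\|\mu\|^r}.
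\]
Indeed, Lemma \ref{taylor} lets us replace the left numerator by $\T(\phi_u)$. Lemma \ref{average} then gives ``$\le$''. The reverse inequality holds because an ordinary control is a mixed control with $\Gamma_\mu=0$. In particular, positivity of the right side is sufficient for strict local optimality.
\end{rem}

\section{Computation of the traces and examples}

Let $p=2r+2$. A \emph{word} at time $t$ is an expression containing each of $z_1,\dots,z_k$ once. It is formed from them and from contractions in $\C_t$ by products and the operations $*$, $\Upsilon$ and $m$. Call a multilinear map \emph{algebraic} if it is a finite sum of integrals of words against finite complex measures, the contractions depending measurably on the variable of integration. A jet is algebraic if its parts of order $k\ge1$ are algebraic for a.e.\ $t$.

Let $\widetilde\C\supset\C$ be the Clifford algebra over $L^2(\R^+)\oplus L^2(I)^j$. It carries anticommuting fermion Brownian motions $W,W_1,\dots,W_j$. Algebraic maps extend to it by the same formulas. Define $\widetilde M_l$ by \eqref{var}--\eqref{Ml} in $\widetilde\C$, where jets now have one diffusion component for each noise. The reference system and the original jets involve $W$ only.

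\begin{prop}\label{fermi}
Let $p=2r+2$ and $1\le i+2j\le r$. Suppose that the maps $\partial_x^k\Phi$ and $\partial_x^kg$ $(1\le k\le r)$ along $(\bar x,\bar u)$ and the jets $\psi,\phi_1,\dots,\phi_j$ are algebraic. Then the limit \eqref{trace} defining the following trace is an ordinary limit, and
\[
M[\psi^i,\phi_1^{\otimes2},\dots,\phi_j^{\otimes2}]=\widetilde M_{i+2j}(\psi^i,\widetilde\phi_1,\widetilde\phi_1,\dots,\widetilde\phi_j,\widetilde\phi_j).
\]
Here the only nonzero component of $\widetilde\phi_\iota$ is $\phi_\iota^\sigma$, attached to $dW_\iota$.
\end{prop}
\begin{proof}
\textbf{Step 1.} Let $\varsigma_n^1,\dots,\varsigma_n^j$ be functions whose values on the intervals $I_k$ are independent symmetric random signs. The sum in \eqref{trace} is the expectation of
\begin{equation}\label{signs}
M_{i+2j}(\psi^i,\varsigma_n^1\phi_1,\varsigma_n^1\phi_1,\dots,\varsigma_n^j\phi_j,\varsigma_n^j\phi_j).
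\end{equation}
These variables are uniformly bounded, so it suffices to prove almost sure convergence. We have $\mathbb E(\int_I\varsigma_n^\iota f)^2\le C2^{-n}\|f\|_{L^2}^2$, and likewise for $\varsigma_n^\iota\varsigma_n^{\iota'}$ with $\iota\ne\iota'$. Hence, almost surely, all these functions tend to zero weak$^*$ in $L^\infty(I)$. Fix such an outcome.

\textbf{Step 2.} Let $P$ be a polynomial expression in the fields $\Psi(f_0,\dots,f_j)$ of $\widetilde\C$. Let $P_n\in\C$ result from replacing each field by $\Psi(f_0+\sum_\iota\varsigma_n^\iota f_\iota)$. The inner products of the new arguments converge to those of the old ones. By Wick's formula, $m(P_n)\to m(P)$ for every $P$. As $\|P_n\|_\infty$ is bounded, the Weierstrass theorem gives $\|P_n\|_\beta\to\|P\|_\beta$ for $2\le\beta<\infty$.

Write $z_n\leadsto z$ in $L^\beta$ if $\|z_n-P_n\|_\beta\to\|z-P\|_\beta$ for all $P$. Equivalently, some $P$ makes both $\|z-P\|_\beta$ and $\limsup_n\|z_n-P_n\|_\beta$ as small as we wish. Each $z\in L^\beta(\C)$ satisfies $z\leadsto z$. By polynomial approximation and H\"older's inequality, the relation is preserved by sums, by $*$, $\Upsilon$ and $m$, by multiplication with elements of $\C$, and by products with the corresponding exponents.

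\textbf{Step 3.} Let $\nu_n,\nu$ be adapted, with $\nu_n(t)\leadsto\nu(t)$ a.e.\ and $\|\nu_n(t)\|_\beta$ dominated in $L^2(I)$. Then, for integrals over any $[t_0,t]$,
\begin{equation}\label{rules}
\int\nu_ndt\leadsto\int\nu\,dt,\quad\int\varsigma_n^\iota\nu_ndt\leadsto0,\quad
\int\nu_ndW\leadsto\int\nu\,dW,\quad\int\varsigma_n^\iota\nu_ndW\leadsto\int\nu\,dW_\iota .
\end{equation}
This is immediate when $\nu=P(\cdot)$ is an adapted polynomial step process and $\nu_n=P_n(\cdot)$. In general $\int\|\nu_n-P_n\|_\beta^2\to\int\|\nu-P\|_\beta^2$ by dominated convergence. So \eqref{rules} follows from density and \eqref{BG}, which also holds for each $W_\iota$.

The same argument applies to integrals of words. Thus algebraic maps preserve $\leadsto$. In particular their extensions are measurable in $t$ and obey the same bounds, so $\widetilde M_l$ is well defined. The operator $\So$ is given by a norm convergent Picard series, each term of which preserves $\leadsto$. Induction in the multilinear form of \eqref{var}, using \eqref{rules}, now shows that the variations in \eqref{signs} converge in the sense of $\leadsto$ to those in $\widetilde\C$. The running costs multiplied by $\varsigma_n^\iota$ vanish in the limit. By \eqref{Ml}, \eqref{signs} converges to the stated value.
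\end{proof}

\begin{exam}[Operator functions]\label{opfun}
Let $f(\xi)=\int e^{{\rm i}\tau\xi}d\pi(\tau)$, where $\int(1+|\tau|)^{r+1}d|\pi|<\infty$, and let $p=2r+2$. For self-adjoint $x,z\in X$, Duhamel's formula reads
\[
e^{{\rm i}\tau(x+z)}-e^{{\rm i}\tau x}={\rm i}\tau\int_0^1e^{{\rm i}\theta\tau(x+z)}\,z\,e^{{\rm i}(1-\theta)\tau x}d\theta .
\]
It extends from bounded elements by truncation. Iterating it shows that the $k$th derivative of $f$ at $x$ is the sum, over all orderings of $z_1,\dots,z_k$, of
\[
\int({\rm i}\tau)^k\int_{\theta_\iota\ge0,\ \sum\theta_\iota=1}e^{{\rm i}\theta_0\tau x}z_1e^{{\rm i}\theta_1\tau x}\cdots z_ke^{{\rm i}\theta_k\tau x}\,d\theta\,d\pi(\tau).
\]
Indeed, for $k\le r$ the remainders, and the increments of the $r$th derivative, contain at most $r+1$ factors from $X$. H\"older's inequality bounds them in $L^2(\C)$. It also gives $|f^{(k)}(x)|_*\le\int|\tau|^kd|\pi|$.

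Consequently (H1)--(H2) hold, with algebraic derivatives, for drifts and diffusions that are finite sums of terms
\[
\gamma(t,u)\,c\,f(x+x^*)\,c'\qquad\text{and}\qquad\gamma(t,u)\,c\,x\,c'.
\]
Here $c,c'$ are bounded adapted processes, and $\gamma$ is scalar, bounded, measurable and uniformly Lipschitz in $u$. Costs ${\rm Re}\,m(P(x,x^*))$, with $P$ a polynomial of degree at most $r+2$, are covered as well.

By contrast, $f$ is Fr\'echet differentiable at $0$ on the self-adjoint part of $L^2(\C)$ only if it is affine. To see this, take projections $e$ with $0<m(e)\to0$ in the identity
$f(\xi e)-f(0)-f'(0)\xi e=(f(\xi)-f(0)-f'(0)\xi)e$.
\end{exam}

In the remaining examples $p=2$, $q=0$, $I=[0,1]$, $\bar u=0$, and the system is $dx=u\,dW$, $x(0)=0$. Thus $x(1)=\Psi(u)$, and $z_l=0$ for $l\ge2$.

\begin{exam}[Strict improvement]\label{sharp}
Let $U=[0,1]$, $L=-u^4$ and
\[
g(x)=\|x\|_2^2-2\langle W(1),x\rangle\|x\|_2^2+\kappa\|x\|_2^4 .
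\]
All states satisfy $\|x\|_2\le1$. After cutting off $g$ for $\|x\|_2\ge2$, the hypotheses of \cite{WW3} hold. Here $y=Y=0$, $\HH_u=\HH_{uu}=0$, and $\Pi(\nu,\nu)=-2\|\nu\|_2^2$ for adapted $\nu$. So $\mathbb K(t,v)=v^4-v^2\le0$, and the maximum principle holds for every $\kappa$.

Take $N=1$, $v_1=1$, $w=0$ and $0\le h\le1$. These data are critical. From \eqref{trace} we get $M[\psi,\Gamma]=-4\int a\int(h+a)$ and $M[\Gamma,\Gamma]=8(\int a)^2$. Hence \eqref{soc} becomes
\[
\int h^2-2\int a\int(h+a)+\kappa\Big(\int a\Big)^2\ge0 .
\]
The case $a=0$ is the condition of \cite{WW3}, and it holds for every $\kappa$. The case $h=0$ requires $\kappa\ge2$. The choice $h=a=1$ requires $\kappa\ge3$.

This last threshold is exact. Put $\alpha=\int u^2$ and $\gamma=\int(u-u^2)$. Then $\gamma^2\le\int u^2(1-u)^2\le\int(u^2-u^4)$, and so
\[
\J(u)=\int(u^2-u^4)-2\alpha(\alpha+\gamma)+\kappa\alpha^2\ge(\gamma-\alpha)^2+(\kappa-3)\alpha^2 .
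\]
Thus $\bar u$ is optimal if and only if $\kappa\ge3$.
\end{exam}

\begin{exam}[The number of derivatives]
Let $U=\{0,1\}$, $L=0$ and $g(x)=\kappa\|x\|_2^{2s}$. Then $\J(u)=\kappa(\int u)^s$, so $\bar u$ is locally optimal exactly when $\kappa\ge0$. With $r=2s$, $N=1$ and $v_1=1$, Lemma \ref{average} gives $c_1=\dots=c_{s-1}=0$ and $c_s=\kappa(\int a_1)^s$ in \eqref{cl}. The condition of order $s$ therefore decides optimality. No derivative of order below $2s$ along $\bar x$ depends on $\kappa$.
\end{exam}

\begin{exam}[The limit can fail to exist]\label{haar}
Let $U=\{0,1\}$, $L=0$ and $g(x)=\sum_{i\ge0}(-1)^i\|Q_ix\|_2^2$. Here $Q_i$ is the orthogonal projection onto the span of the fields of the $2^i$ Haar functions of generation $i$. Then $g$ is a bounded quadratic form. For the jet $\phi$ of the control $1$,
\[
\sum_kM_2(\one_k\phi,\one_k\phi)=2^{1-n}\sum_{i<n}(-2)^i=\tfrac23\big(2^{-n}-(-1)^n\big).
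\]
For the mixed control with weight $\frac12$ on each of $0$ and $1$, the mean cost $\mathbb E\J(u^n)$ is one eighth of this number and does not converge. So under (H1)--(H2) alone, the ultrafilter limit in \eqref{trace} cannot be replaced by an ordinary one.
\end{exam}

\begin{thebibliography}{99}\small
\bibitem{BSW} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral, \emph{J. Funct. Anal.} 48 (1982), 172--212.
\bibitem{BDP} J. F. Bonnans, X. Dupuis and L. Pfeiffer, Second-order necessary conditions in Pontryagin form for optimal control problems, \emph{SIAM J. Control Optim.} 52 (2014), 3887--3916.
\bibitem{BS} J. F. Bonnans and F. J. Silva, First and second order necessary conditions for stochastic optimal control problems, \emph{Appl. Math. Optim.} 65 (2012), 403--439.
\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and stochastic calculus, \emph{Probab. Theory Related Fields} 84 (1990), 83--101.
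\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang, First and second order necessary conditions for stochastic optimal controls, arXiv:1603.08274.
\bibitem{K} A. J. Krener, The high order maximal principle and its application to singular extremals, \emph{SIAM J. Control Optim.} 15 (1977), 256--293.
\bibitem{Levy} P. L\'evy, \emph{Probl\`emes concrets d'analyse fonctionnelle}, Gauthier-Villars, Paris, 1951.
\bibitem{Lou} H. Lou, Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure, arXiv:1008.1020.
\bibitem{LZZ} Q. L\"u, H. Zhang and X. Zhang, Second order optimality conditions for optimal control problems of stochastic evolution equations, arXiv:1811.07337.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{PX} G. Pisier and Q. Xu, Non-commutative martingale inequalities, \emph{Comm. Math. Phys.} 189 (1997), 667--698.
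\bibitem{S} J. M. Steele, An Efron--Stein inequality for nonsymmetric statistics, \emph{Ann. Statist.} 14 (1986), 753--758.
\bibitem{T} S. Tang, A second-order maximum principle for singular optimal stochastic controls, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1581--1599.
\bibitem{WW1} P. Wang and S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{WW2} P. Wang and S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.
\bibitem{WW3} P. Wang and S. Wang, Second order necessary conditions for quantum stochastic optimal control problems, arXiv preprint, March 2026.
\bibitem{ZZ} H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part II: The general case, arXiv:1509.07995.
\end{thebibliography}
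\end{document}
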